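Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON PIECEWISE-SMOOTH MINIMALS OF FUNCTIONALS WITH BOUNDED DERIVATIVE UNDER A BROWNIAN PERTURBATION

**Abstract.** We consider problems with $C^2$ coefficients, any number of state variables, and one bounded control. The control enters the dynamics affinely, through a nowhere vanishing field, and enters the cost through a term $h(p)$ that need not be convex. We add $\varepsilon\langle B(x),y\rangle$ to the integrand, where $B$ is a Brownian path. For a free right end with almost every linear terminal cost, and in the scalar case for almost every reachable fixed end, there is almost surely a unique optimal control, and it has bounded variation. If the convex envelope of $h$ has finitely many straight pieces, the optimal curve is piecewise smooth. If $h$ is concave, in particular zero, the control equals $\pm1$ and switches finitely often.

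We study the absolute minimum of the functional

$$I(u)=\int_0^1\big[F(x,y,p)+\langle \xi(x),y\rangle\big]\,dx \tag{1}$$

over curves $u$: $y=y(x)\in\mathbb R^n$, generated by measurable controls $p$ according to

$$y'=g_0(x,y)+p\,g_1(x,y);\qquad |p|\le1;\qquad y(0)=a. \tag{2}$$

The integrand has the form

$$F=F_0(x,y)+p\,F_1(x,y)+F_2(x,y)\,h(p). \tag{3}$$

The functions $g_i,F_i$ are of class $C^2$, and $|g_i|\le \mathrm{const}\,(1+|y|)$. We assume $g_1\ne0$ and $F_2>0$ everywhere. The functions $h$ and $\xi$ are merely continuous. The right end is either *fixed*, $y(1)=b$ with $b$ reachable, or *free*, in which case $-\langle b,y(1)\rangle$ is added to (1). The piecewise $C^1$ curves form the set $U^p$.

For $n=1$, Krotov [1] found by pointwise minimization minimals with a split derivative, which lie outside $U^p$. Where his test fails, he noted that a piecewise-smooth minimal is possible. We ask which alternative prevails when the integrand contains a small random error. The error term in (1) stays within Krotov's class of $C^1$ integrands: up to a constant it can be replaced by $\langle\int_x^1\xi,\ g_0+pg_1\rangle$.

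We take $\xi=\varepsilon B$, where $B$ is standard Brownian motion in $\mathbb R^n$. Under the conditions of Theorem 1, the piecewise-smooth alternative holds almost surely for almost every $b$. The difficulty is that the optimal initial multiplier depends on the whole path of $B$. It therefore does not suffice to treat almost every initial multiplier. Indeed, for smooth $\xi$ a single one can serve an open set of values of $b$.

Let $\bar h$ be the convex envelope of $h$, and let $\bar I\le I$ be the functional with $\bar h$ in place of $h$. By weak* compactness and lower semicontinuity, $\bar I$ has a minimizer. Put

$$\Lambda(c)=\max_{|p|\le1}\,[cp-h(p)]=\max_{|p|\le1}\,[cp-\bar h(p)].$$

The corner points $c_1,c_2,\dots$ of $\Lambda$ are the slopes of the straight pieces of $\bar h$. Write $z=(y,\psi)$, $\nabla=\nabla_z$, $J(\alpha,\beta)=(\beta,-\alpha)$, and

$$H_0=\langle\psi,g_0\rangle-F_0;\qquad \Pi=\frac{\langle\psi,g_1\rangle-F_1}{F_2};\qquad e=\frac{g_1}{F_2}. \tag{4}$$

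With a fixed end, call a curve *normal* if no nonzero solution of $\psi'=-\partial_y\langle\psi,g_0+pg_1\rangle$ satisfies $p\langle\psi,g_1\rangle=|\langle\psi,g_1\rangle|$ almost everywhere. For $n=1$ this excludes only $p\equiv1$ and $p\equiv-1$, which account for two values of $b$. With a free end, call every curve normal.

By the maximum principle ([2], Theorem 22.2), a normal minimizer of $\bar I$ has a *multiplier* $\psi$ satisfying

$$p\in\partial\Lambda(\Pi);\qquad z'=J\big[\nabla H_0+\Lambda(\Pi)\nabla F_2+pF_2\nabla\Pi\big]+(0,\xi), \tag{5}$$

with $\psi(1)=b$ if the end is free. Since $\langle\nabla\Pi,J\nabla\Pi\rangle=0$, the function $\Pi$ is of class $C^1$ along (5), and

$$\Pi'=G(x,z)+\langle e,\xi\rangle;\qquad G=\Pi_x+\langle\nabla\Pi,\ J\nabla H_0+\Lambda(\Pi)J\nabla F_2\rangle. \tag{6}$$

**Lemma 1.** *Let $\bar I$ have a unique minimizer $u$, and let $u$ be normal. Let $h_k$ be continuous and convex, with $h_k\to\bar h$ and $\xi_k\to\xi$ uniformly. Let $u_k$ be minimizers for $h_k,\xi_k$ and the same $b$. Then for large $k$ the $u_k$ have uniformly bounded multipliers $\psi_k$. Every subsequence has a further subsequence along which $p_k\to p$ weak\*, $\psi_k$ tends uniformly to a multiplier of $u$, and $\Pi_k\to\Pi$ in $C^1$.*

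**Proof.** Along a subsequence, $p_k\to\hat p$ and $h_k(p_k)\to\zeta$ weak*, and $y_k$ tends uniformly to the curve $\hat u$ generated by $\hat p$. Convexity gives $\zeta\ge\bar h(\hat p)$. The minimal values tend to $\bar I(\hat u)+\int F_2[\zeta-\bar h(\hat p)]\,dx$, and this limit is at most $\bar I(u)$. Hence $\hat u=u$ and $\zeta=\bar h(p)$.

Apply the maximum principle to $u_k$, with cost multiplier $\lambda_k\ge0$ normalized by $\lambda_k+|\psi_k(0)|=1$. The adjoint equation and the integrated maximum condition are affine in $(p_k,h_k(p_k))$, so both pass to the limit. If $\lambda_k\to0$ along a subsequence, we contradict normality for a fixed end, or the relation $\psi_k(1)=\lambda_kb$ for a free end. Dividing by $\lambda_k$ therefore gives bounded multipliers. Convergence of $\Pi_k'$ follows from (6). ∎

From now on $\xi=\varepsilon B$ with $\varepsilon\neq0$. Let $\Lambda_k$ be the convolution of $\Lambda$ with a smooth probability density supported in $[-1/k,1/k]$. Let $h_k$ be the conjugate of $\Lambda_k$ on $[-1,1]$. Then

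$$|h_k-\bar h|\le1/k;\qquad |\Lambda_k'|\le1;\qquad \Lambda_k''\ge0;\qquad \int\Lambda_k''\le2.$$

For $h_k$ we have $p=\Lambda_k'(\Pi)$, so (5) is an ordinary differential equation. Consider its solution with $z(0)=(a,\theta)$. Put $\Theta_k(\theta,B)=y(1)$ for a fixed end and $\Theta_k(\theta,B)=\psi(1)$ for a free end. This map is continuous, and it is $C^1$ in $\theta$.

Let $\mu$ be the product of Lebesgue measure on $\mathbb R^n$ and Wiener measure. Introduce the compact set

$$D_R=\{(\theta,B):\ |\theta|\le R,\ B(0)=0,\ |B(x)-B(x')|\le R|x-x'|^{1/3}\}.$$

The letter $C$ denotes constants depending only on the data, $\varepsilon$ and $R$; in particular, they do not depend on $k$. All curves (2) stay in one ball, and the equation for $\psi$ has linear growth. Hence on $D_R$

$$|z|+|z'|+|\Pi'|\le C;\qquad |\Pi'(x)-\Pi'(x')|\le C|x-x'|^{1/3}. \tag{7}$$

Set $\rho(x)=\Lambda_k''(\Pi(x))$. For $f\ge0$ define $T_0[f]=1$ and

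$$T_m[f]=\int_{0<x_1<\dots<x_m<1}\ \prod_{i=2}^m(x_i-x_{i-1})\prod_{i=1}^m f(x_i)\,dx_1\cdots dx_m .$$

**Lemma 2.** *On $D_R$,*

$$\left|\det\frac{\partial\Theta_k}{\partial\theta}\right|\le\sum_{m\ge0}C^{m+1}T_m[\rho];\qquad T_m[\rho]\le C^m\,T_m\big[\rho\,|\Pi'|^{-1/2}\big]^{8/9}. \tag{8}$$

**Proof.** Let $\nu(x)=\nabla\Pi(x,z(x))$, so that $|\nu|+|\nu'|\le C$. The vectors $\Delta_i=\partial z/\partial\theta_i$ satisfy

$$\Delta_i'=M\Delta_i+F_2\rho\,\langle\nu,\Delta_i\rangle J\nu,\qquad |M|\le C.$$

The determinant is a coordinate of $w(1)$, where $w=\Delta_1\wedge\dots\wedge\Delta_n$. Let $v=\iota_\nu w$ be the contraction of $w$ with $\nu$. Then

$$w'=\hat Mw+F_2\rho\,J\nu\wedge v,\qquad |\hat M|\le C.$$

The term containing $\rho$ drops out of $v'$, because

$$\iota_\nu(J\nu\wedge v)=\langle\nu,J\nu\rangle v-J\nu\wedge\iota_\nu\iota_\nu w=0.$$

Thus $|v'|\le C|w|$. Gronwall's inequality now gives

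$$|w(x)|\le C+C\int_0^x\rho|v|\,dt;\qquad |v(x)|\le C+C\int_0^x(x-t)\rho|v|\,dt.$$

Iterating the second inequality and substituting into the first proves the first estimate in (8).

Next let $x_1<\dots<x_N$ be roots of $\Pi(x)=c$. By Rolle's theorem $\Pi'$ vanishes in each $(x_i,x_{i+1})$, so (7) gives $|\Pi'(x_i)|^3\le C(x_{i+1}-x_i)$ for $i<N$. Hence $\sum_{\Pi(x)=c}|\Pi'(x)|^3\le C$ for every $c$. By the area formula,

$$\int_0^1\rho\,|\Pi'|^4dx=\int\Lambda_k''(c)\sum_{\Pi(x)=c}|\Pi'(x)|^3\,dc\le C.$$

Consequently $T_m[\rho|\Pi'|^4]\le C^m$. Hölder's inequality gives

$$T_m[\rho]\le T_m[\rho|\Pi'|^{-1/2}]^{8/9}\,T_m[\rho|\Pi'|^4]^{1/9}$$

whenever the first factor is finite. Otherwise there is nothing to prove. ∎

**Lemma 3.** *The functions $\det\partial\Theta_k/\partial\theta$ and $T_1[\rho]$ have norm at most $C$ in $L^{17/16}(D_R,\mu)$. For every real $c$ and $0<\eta\le1/4$,*

$$\mu\Big\{(\theta,B)\in D_R:\ \min_x\big(|\Pi-c|+|\Pi'|\big)\le\eta\Big\}\le C\eta^{3/16}. \tag{9}$$

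**Proof.** Fix $\theta$ with $|\theta|\le R$. The solution $z$ is then adapted to $B$. Let $x^*$ be the first point where $|B|=R+1$, or $x^*=1$ if there is none. On $D_R$ we have $x^*=1$. Change the independent variable by setting

$$\sigma=|\varepsilon e(x,y(x))|;\qquad s=\int_0^x\sigma^{2/3}dt;\qquad X=\Pi;\qquad V=\frac{dX}{ds}=\sigma^{-2/3}\Pi'.$$

Here $1/C\le\sigma\le C$ and $|\sigma'|\le C$, and $s(1)\le S$ for a nonrandom $S\le C$. By (6) and integration by parts, on $[0,x^*]$

$$dV=\varepsilon\sigma^{-2/3}\langle e,dB\rangle+\gamma\,dx,\qquad|\gamma|\le C.$$

The martingale part has quadratic variation $s$. Continue $V$ from $s(x^*)$ to $S$ by independent Brownian increments, and continue $X$ by integration. By the Dambis–Dubins–Schwarz theorem, $V(s)$ is a Brownian motion with an adapted drift bounded by $C$. Girsanov's theorem removes this drift, and the density has all moments bounded uniformly in $k,\theta$ ([3], Chapters V and VIII). By Hölder's inequality, for every Borel functional $\Psi\ge0$ and $r>1$,

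$$\int_{|\theta|\le R}\mathbf E\,\Psi(X)\,d\theta\le C_r\Big(\int_{|\theta|\le R}\mathbf E\,\Psi(X^\theta)^r\,d\theta\Big)^{1/r}. \tag{10}$$

Here $X^\theta(s)=X_0+sV_0+\int_0^sW$, where $W$ is scalar Brownian motion, and we put $V^\theta=dX^\theta/ds$. The initial value $X_0$ is affine in $\theta$ with gradient $e(0,a)\ne0$, and $|V_0|\le C$.

Given the past up to $s$, the variable $X^\theta(s+\tau)$ is Gaussian with mean $X^\theta(s)+\tau V^\theta(s)$ and variance $\tau^3/3$. Given that variable as well, $V^\theta(s+\tau)$ is Gaussian with variance $\tau/4$. Its moment of order $-1/2$ is therefore at most $C\tau^{-1/4}$. For $f\ge0$ put $Q_f(s)=f(X^\theta(s))|V^\theta(s)|^{-1/2}$. We obtain

$$\mathbf E\big[Q_f(s+\tau)\mid\text{past up to }s\big]\le C\|f\|_1\tau^{-7/4};\qquad \int_{|\theta|\le R}\mathbf E\,Q_f(s)\,d\theta\le C\|f\|_1s^{-3/4}. \tag{11}$$

For the second bound, integrate the Gaussian density along the direction $e(0,a)$, using

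$$\int_{\mathbb R}\ \sup_{|V_0|\le C}\exp\Big(-\frac{3(c-X_0-sV_0)^2}{2s^3}\Big)\,dX_0\le Cs.$$

Let $\widetilde T_m(X)$ be the integral $T_m$ taken in the variable $s$ over $[0,S]$, with weight $\Lambda_k''(X)|V|^{-1/2}$. Successive conditioning in (11), with $s_0=0$, gives

$$\int_{|\theta|\le R}\mathbf E\,\widetilde T_m(X^\theta)\,d\theta\le C^m\!\!\int_{0<s_1<\dots<s_m<S}\ \prod_{i=1}^m(s_i-s_{i-1})^{-3/4}\,ds\le\frac{C^m}{\Gamma(1+m/4)}.$$

On $D_R$, Lemma 2 gives $T_m[\rho]^{17/16}\le C^m\widetilde T_m(X)^{17/18}$. Applying (10) with $r=18/17$, we find

$$\|T_m[\rho]\|_{L^{17/16}(D_R)}\le C^m\,\Gamma(1+m/4)^{-8/9}\qquad(m\ge1).$$

The series in (8) thus converges in $L^{17/16}(D_R)$ uniformly in $k$, which proves the first assertion.

For (9), put $\tau=\eta^{3/4}$. On the set in question, (7) gives an interval of length $\tau$ on which $|\Pi'|\le C\tau^{1/3}$ and $|\Pi-c|\le C\eta$. Let $f$ be the indicator of $[c-C\eta,c+C\eta]$. Then

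$$\int_0^S f(X)|V|^{-1/2}ds\ge\tau^{5/6}/C.$$

By (11) and Markov's inequality, the probability of this event for $X^\theta$, integrated over $\theta$, is at most $C\eta\tau^{-5/6}=C\eta^{3/8}$. Now use (10) with $r=2$. ∎

**Theorem 1.** *Let the problem (1)–(3) satisfy the assumptions above, with $\xi=\varepsilon B$, $\varepsilon\ne0$, and with either kind of right end. For almost every $b$, with probability one, $\bar I$ has a unique minimizer $\tilde u$, and the following hold whenever $\tilde u$ is normal:*

1. *$\tilde u$ is the unique absolute minimizer of $I$;*
2. *its control coincides almost everywhere with a function of bounded variation;*
3. *it has a multiplier for which $\Pi$ takes each value $c_j$ only finitely often, always with $\Pi'\ne0$, and $p=\Lambda'(\Pi)$ almost everywhere.*

*If $\bar h$ has finitely many straight pieces, then such a $\tilde u$ belongs to $U^p$. If $h$ is concave, its control equals $\pm1$ and has finitely many switchings. The normality proviso may be omitted for a free end, and for a fixed end when $n=1$.*

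**Proof.** We begin with uniqueness. The minimal value $v(b,B)$ of $\bar I$ is a Borel function, concave in $B$. Let $\varphi$ be $x^m$, $m\ge1$, times a coordinate vector. For each $B$, the function $t\mapsto v(b,B+t\varphi)$ is differentiable outside a countable set. By Fubini's theorem and the Cameron–Martin theorem, it is almost surely differentiable at $t=0$. Its derivative there equals $\varepsilon\int\langle\varphi,y\rangle\,dx$ for every minimizer. These moments determine $y$, and $y$ determines $p$ because $g_1\ne0$.

Let $K(k,R,\eta)$ be the set of $(\theta,B)\in D_R$ for which at least one of the following holds:

$$\operatorname{Var}_{[0,1]}\Lambda_k'(\Pi)\ge1/\eta;\qquad \min_x\big(|\Pi-c_j|+|\Pi'|\big)\le2^{-j}\eta\ \text{ for some }j. \tag{12}$$

This set is a countable union of compact sets. The variation in (12) equals $\int\rho|\Pi'|\,dx\le CT_1[\rho]$. Lemma 3 therefore gives $\mu(K)\le C\eta^{3/16}$.

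Let $\hat K(k,R,\eta)$ be the image of $K$ under $(\theta,B)\mapsto(\Theta_k(\theta,B),B)$. It is also a countable union of compact sets. The area formula for each $B$, followed by Hölder's inequality and Lemma 3, yields

$$\mu(\hat K)\le\int_K\Big|\det\frac{\partial\Theta_k}{\partial\theta}\Big|\,d\mu\le C\mu(K)^{1/17}.$$

The right side tends to zero with $\eta$, uniformly in $k$. By Fatou's lemma the set

$$N=\bigcup_{R=1}^\infty\ \bigcap_{i=4}^\infty\ \liminf_{k\to\infty}\hat K(k,R,1/i)$$

is $\mu$-null.

Take $(b,B)\notin N$ such that $B$ is Hölder of exponent $1/3$ and $\tilde u$ is unique and normal. Apply Lemma 1 to the functions $h_k$, with $\xi_k=\xi$. The initial multipliers $\theta_k$ satisfy $\Theta_k(\theta_k,B)=b$. For a suitable $R$, also $(\theta_k,B)\in D_R$ for all large $k$.

Since $(b,B)\notin N$, there is an $\eta$ for which $(\theta_k,B)\notin K(k,R,\eta)$ for infinitely many $k$. Pass to the limit along these $k$. Variation is weak* lower semicontinuous, which gives assertion 2. Convergence of $\Pi_k$ in $C^1$ gives $|\Pi-c_j|+|\Pi'|\ge2^{-j}\eta$ everywhere and for all $j$. Together with (5), this is assertion 3.

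If $\Lambda$ is differentiable at $c$, then $cp-h(p)$ and $cp-\bar h(p)$ have the same unique maximizer $\Lambda'(c)$, and $h=\bar h$ at that point. Hence $I(\tilde u)=\bar I(\tilde u)$. As $I\ge\bar I$, assertion 1 follows.

If there are finitely many $c_j$, then $\Lambda'(\Pi(x))$ is continuous except at finitely many points, where it has one-sided limits. For concave $h$ there is a single corner $c_1$, and $p=\operatorname{sgn}(\Pi-c_1)$. Fubini's theorem converts "for $\mu$-almost every $(b,B)$" into the form stated. ∎

The theorem also covers Krotov's nonlinear equation $y'=g(x,y,p)$ in one important case.

**Corollary.** *Let $n=1$. Let $F(x,y,p)$ and $g(x,y,p)$ be $C^2$ functions with $g_p>0$ and $|g|\le\mathrm{const}\,(1+|y|)$. Suppose that for each $(x,y)$ the arc $p\mapsto(g,F)$, $|p|\le1$, nowhere lies below its chord. Let $\xi=\varepsilon B$, $\varepsilon\neq0$. Then for almost every reachable fixed end, with probability one, the minimum of (1) is attained on exactly one curve. That curve consists of finitely many arcs of the equations $y'=g(x,y,\pm1)$.*

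**Proof.** Replace the arc by its chord. The resulting problem has the form (1)–(3) with $h=0$. It has the same curves and no greater cost, with equal cost on curves for which $p=\pm1$. Apply Theorem 1. ∎

The next consequence involves no randomness.

**Theorem 2.** *In the problem (1)–(3), let $h$ be concave. Let the right end be free, or let it be fixed and $n=1$. For almost every $b$ there is an open dense set of $\xi\in C([0,1];\mathbb R^n)$ for which the minimum of $I$ is attained and every optimal control equals $\pm1$ with finitely many switchings.*

**Proof.** Apply Theorem 1 to the countably many functions $\xi=P+B/j$, where $j=1,2,\dots$ and $P$ is a polynomial with rational coefficients. The term $\langle P,y\rangle$ is included in $F_0$. For almost every $b$, one path $B$ serves all these problems, and the resulting functions $\xi$ are dense. It suffices to show that each has a neighborhood with the required property.

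For such a $\xi$ the multiplier is unique. With a free end, it is determined by $\psi(1)=b$. With a fixed end, we discard the two values of $b$ reached by $p\equiv\pm1$. The control then has a switching point, where $\Pi=c_1$ determines the scalar $\psi$.

Let $\xi_k\to\xi$, and take any minimizers of the corresponding functionals $\bar I$. By Lemma 1, $\Pi_k\to\Pi$ in $C^1$. For large $k$ the zeros of $\Pi_k-c_1$ are therefore simple, so $p_k=\operatorname{sgn}(\Pi_k-c_1)$ has finitely many switchings. On these curves $I=\bar I$. Hence $I$ and $\bar I$ have the same minimizers. ∎

Both the irregularity of $\xi$ and the exceptional set of $b$ are needed. Take $n=1$, $y'=p$, $a=0$, $F=y^2/2-p^2$, with a fixed end. Up to a constant, $\bar I=\frac12\int(y+\xi)^2dx$, so its minimizer is unique. Approximation by broken lines, as in [1], shows that $\inf_{U^p}I=\min\bar I$.

First let $\xi(0)=0$, and let $\xi$ have Lipschitz constant less than $1$. For $|b|<1$, pointwise minimization shows that the minimizer is $-\xi$ clipped between $\max(-x,\,b-1+x)$ and $\min(x,\,b+1-x)$. Near $x=0$ it has $|y'|<1$, so $I>\bar I$ on it. Thus the minimum of $I$ is attained for no such $b$.

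Now let $\xi=\varepsilon B$. Take a solution of

$$y'\in\partial|\cdot|(\psi),\qquad \psi'=y+\xi,\qquad y(0)=\psi(0)=0,$$

obtained as a limit of the smoothed solutions. By convexity it minimizes $\bar I$ for its own end value $b=y(1)$. We have $|\psi-\varepsilon\int_0^xB|\le x^2/2$. By scaling and Blumenthal's zero–one law, $x^{-3/2}\int_0^xB$ almost surely has a positive upper limit and a negative lower limit as $x\to0$. Hence $\psi$ changes sign infinitely often. Almost surely, then, there is some $b$ for which the minimum is not attained in $U^p$.

The closest earlier results on perturbed problems concern existence or the bang-bang property. Cellina and Mariconda [4] obtained existence without convexity for a dense set of potentials, and Zaslavski [5] for generic integrands. Domínguez Corella and Wachsmuth [6] proved that bang-bang minimizers are generic under linear perturbations of affine problems. These results do not bound the number of switchings.

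Infinitely many switchings occur in Fuller's problem [7], which has the form (1)–(3) with $y_1'=y_2$, $y_2'=p$, $F=y_1^2$. Kupka [8] showed that in high dimension such extremals survive smooth perturbations. For generic smooth single-input systems, Boarotto and Sigalotti [9] proved that time-optimal controls are smooth outside a countable set, which leaves accumulation of switchings possible. In [10], chattering is removed by adding the total variation of the control to the cost. Theorem 1 removes sliding, singular arcs and chattering together, in every dimension for a free end, by an arbitrarily small term that does not contain the control.

Several ideas in the proof come from elsewhere. Uniqueness through concavity of the value is the device of Mañé [11]. That integrated Brownian motion has only simple zeros goes back to McKean [12]. Estimating the derivative of a flow by iterated integrals and Girsanov's theorem follows Davie [13] and Mohammed, Nilssen and Proske [14]. The steps specific to this problem are the cancellation for the $n$-vector in Lemma 2, the interpolation that gives integrability with an exponent above one, and the transfer from initial multipliers to absolute minimizers.

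We have not treated several controls, abnormal minimizers with a fixed end and $n\ge2$, or a general dependence of $F$ on $p$ beyond (3) and the Corollary.

## CITED LITERATURE

1. V. F. Krotov, On the absolute minimum of functionals on a set of functions with bounded derivative, *DAN* (1961).
2. F. Clarke, *Functional Analysis, Calculus of Variations and Optimal Control*, Springer (2013).
3. D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer (1999).
4. A. Cellina, C. Mariconda, *Proc. Amer. Math. Soc.*, **120**, 1145 (1994).
5. A. J. Zaslavski, *Abstr. Appl. Anal.*, No. 4, 375 (2005).
6. A. Domínguez Corella, G. Wachsmuth, arXiv:2307.05418 (2023).
7. A. T. Fuller, *Proc. First IFAC Congress, Moscow, 1960*, Butterworths (1961).
8. I. Kupka, in *Nonlinear Controllability and Optimal Control*, Dekker, 313 (1990).
9. F. Boarotto, M. Sigalotti, *Ann. Inst. H. Poincaré, Anal. Non Linéaire*, **36**, 327 (2019).
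10. M. Caponigro, R. Ghezzi, B. Piccoli, E. Trélat, arXiv:1303.5796 (2013).
11. R. Mañé, *Nonlinearity*, **9**, 273 (1996).
12. H. P. McKean, *J. Math. Kyoto Univ.*, **2**, 227 (1963).
13. A. M. Davie, *Int. Math. Res. Not.*, rnm124 (2007).
14. S.-E. A. Mohammed, T. K. Nilssen, F. N. Proske, *Ann. Probab.*, **43**, 1535 (2015).
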